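# Generic convergence of Riemannian line search methods to local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of non-monotone line searches on manifolds guarantees stationary points, and these may be saddles. We study the Riemannian gradient method with Zhang–Hager, max-type or Armijo backtracking on a compact manifold. The trial steps may come from any Borel rule that takes values in a compact subinterval of $(0,\infty)$ and uses only information at accepted iterates. Safeguarded Barzilai–Borwein steps are an example. Fix the rule, the parameters and the distribution of the starting point. We prove that, for a residual set of $C^2$ cost functions, the iterates converge almost surely and R-linearly to a local minimizer. For the max-type and Armijo tests, the same holds in the closure of the smooth functions in $C^{2,\sigma}$, for every $\sigma<1$. Three examples show that the statement for all rules fails for some individual costs, in the $C^3$ topology, and for general gradient-related directions.

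**Keywords** Non-monotone line search · saddle avoidance · Barzilai–Borwein method · Baire category · Riemannian manifolds

**Mathematics Subject Classification (2020)** 65K05 · 90C26 · 90C30 · 37C20

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal M}F(x),\tag{1}$$

where $\mathcal M$ is a compact Riemannian manifold and $F$ is twice continuously differentiable. Eigenvalue computations on the Stiefel manifold and joint diagonalization on the oblique manifold have this form [1,13].

A line search method moves from $x_k$ along a tangent direction $z_k$. It shortens a trial step until the new cost falls sufficiently below a reference value. This value is $F(x_k)$ in Armijo's rule, a maximum of recent costs in the rule of Grippo, Lampariello and Lucidi [5], and an average of past costs in the rule of Zhang and Hager [17]. Riemannian solvers often combine the last two rules with Barzilai–Borwein trial steps [2,8,16].

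Oviedo [13] proved that the gradients $g_k$ tend to zero under a Zhang–Hager-type test, for arbitrary trial steps in an interval $[\alpha_m,\alpha_M]$, whenever

$$\langle g_k,z_k\rangle\le -c_1\|g_k\|^2,\qquad \|z_k\|\le c_2\|g_k\|.\tag{2}$$

That theorem does not say whether the method finds a local minimizer.

For a small constant step, gradient descent avoids strict saddles from almost every starting point, by the center-stable manifold theorem [10]. There are extensions to step sequences fixed in advance [12], and separate results for noisy gradients [7,14]. These arguments do not apply when the steps depend on the trajectory.

The closest work is that of Musat and Boumal [11], who asked whether a standard line search avoids strict saddles. They proved avoidance for every $C^2$ cost and almost every initial step, with an analytic retraction. To do so, they modified Armijo's rule so that the step of a convergent run is eventually constant. Their argument does not cover the unmodified rule, or Barzilai–Borwein steps.

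In this work the algorithm is left unchanged, and genericity is placed on the cost. Take $z_k=-g_k$ and fix any rule that selects trial steps in $[\alpha_m,\alpha_M]$ from the information at the iterates. Theorem 1 shows that, for a Baire-generic $C^2$ cost, the method converges almost surely to a local minimizer. The rule may be discontinuous, randomized, or designed to search for saddles. No parameter value is excluded, and the steps may be far larger than the inverse Lipschitz constant of the gradient.

The residual set depends on the rule, the parameters and the law of the starting point. The theorem does not decide what happens for a prescribed cost, such as a given polynomial, so it does not contain the result of [11]. For a given smooth Morse cost, Corollary 1 provides a small random perturbation that works with high probability for every rule and every starting point.

The proof uses no invariant manifold. We first deform the cost so that one side of a hyperplane through the saddle is repelling for all step sizes. We then add a much smaller perturbation, at a random scale, which the method cannot detect before it is pushed to that side. Local perturbations that are small only in a low-order topology are a classical tool in dynamics [4,15].

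Section 2 collects definitions, and Section 3 presents the method. Section 4 proves the main theorem. Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Elements of Riemannian manifolds and generic functions

Throughout, $\mathcal M$ is a smooth compact Riemannian manifold without boundary, and $\nabla_{\mathcal M}F$ is the Riemannian gradient.

**Definition 1 ([1])** A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ such that $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$ for all $x$.

A $C^2$ function is *Morse* if its Hessian is nonsingular at each critical point. We call a critical point of a Morse function a *saddle* if it is not a local minimizer.

For $0\le\sigma<1$, let $\mathcal C^\sigma$ be the closure of $C^\infty(\mathcal M)$ in $C^{2,\sigma}(\mathcal M)$, with a norm $\|\cdot\|_\sigma\ge\|\cdot\|_{C^2}$. This is a separable Banach space, and $\mathcal C^0=C^2(\mathcal M)$.

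The Morse functions are open and dense in $\mathcal C^\sigma$ [6, Chapter 6]. Each of them has finitely many critical points. By the implicit function theorem, these points persist under $C^2$-small perturbations with the same indices, and no new ones appear.

**Definition 2** A set is *meager* if it is a countable union of nowhere dense sets. It is *residual* if its complement is meager.

A residual subset of a nonempty open set in a Banach space is nonempty. A Borel set that is not meager is residual in some nonempty open set [9, Sections 8 and 11].

## 3 Riemannian line search methods with arbitrary trial steps

Fix a retraction and parameters $0<\alpha_m\le\alpha_M$, $\delta,\rho_1\in(0,1)$ and $\rho_2\ge0$. Write $g_k=\nabla_{\mathcal M}F(x_k)$. For $z_k=-g_k$, the acceptance test of [13] reads

$$F(R_{x_k}(-\alpha g_k))\le C_k-(\rho_1\alpha+\rho_2\alpha^2)\|g_k\|^2.\tag{3}$$

We allow two reference values. The *Zhang–Hager* value, with $\eta\in[0,1)$, $Q_0=1$ and $C_0=F(x_0)$, is

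$$Q_{k+1}=\eta Q_k+1,\qquad C_{k+1}=\frac{\eta Q_kC_k+F(x_{k+1})}{Q_{k+1}}.\tag{4}$$

The *max-type* value, with an integer $\ell\ge1$, is

$$C_k=\max\{F(x_j):\ \max(0,k-\ell+1)\le j\le k\}.\tag{5}$$

Armijo's rule is (5) with $\ell=1$. When (4) is used, we set $\ell=1$.

A *seed* $\omega$ is drawn from a probability measure on a standard Borel space, and $x_0$ is a Borel function of $\omega$. A *step rule* is a sequence of Borel maps

$$\bar\alpha_k=\Phi_k\Big(\omega,\ \big(x_j,F(x_j),g_j\big)_{j\le k},\ (\alpha_j)_{j<k}\Big)\in[\alpha_m,\alpha_M].\tag{6}$$

**Algorithm 1** Riemannian gradient method with backtracking.

```
Require: a seed ω, the point x_0 = x_0(ω), and a step rule.
for k = 0, 1, 2, ... do
    Compute C_k by (4) or (5), and set α to the trial step (6).
    while (3) fails do
        α ← δα
    end while
    α_k = α,  x_{k+1} = R_{x_k}(−α_k g_k).
end for
```

We call the sequence $\{x_k\}$ a *run*. Every point at which (3) is tested is a *trial point*.

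*Remark 1* Formula (6) includes constant, warm-started and random trial steps. It also includes the long, short, alternating and cyclic Barzilai–Borwein steps, safeguarded to $[\alpha_m,\alpha_M]$. It excludes rules that use the numerical value of $F$ at rejected points, such as interpolation.

The next two lemmas are variants of standard estimates [3,13,17]. We need constants that do not depend on the rule.

**Lemma 1** *Let $\|F\|_{C^2}\le b$. There are positive constants $\underline\alpha,J,A$, depending only on $b$, $\mathcal M$, $R$ and the parameters, with the following properties. Each iteration tests at most $J$ steps, all in $[\underline\alpha,\alpha_M]$. The sequence $\{C_k\}$ is nonincreasing, $F(x_k)\le C_k$, and*

$$C_k-F(x_k)+\|g_k\|^2\le A\,(C_{k-\ell}-C_k),\qquad k\ge\ell.\tag{7}$$

*Proof* Let $g=\nabla_{\mathcal M}F(x)$ and $x^+=R_x(-\alpha g)$, with $\alpha\le\alpha_M$. By compactness, uniformly in $x$, $\alpha$ and $F$,

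$$F(x^+)=F(x)-\alpha\|g\|^2+O(\alpha^2\|g\|^2),\qquad \operatorname{dist}(x,x^+)+\|\nabla_{\mathcal M}F(x^+)\|=O(\|g\|).\tag{8}$$

If $F(x_k)\le C_k$, then every step below a fixed threshold passes (3). This gives $\underline\alpha$, $J$ and

$$F(x_{k+1})\le C_k-\rho_1\underline\alpha\|g_k\|^2.\tag{9}$$

Both reference values then satisfy $F(x_{k+1})\le C_{k+1}\le C_k$, so these statements follow by induction.

For (4), we have
$$C_{k-1}-C_k=\frac{C_{k-1}-F(x_k)}{Q_k}\ge(1-\eta)\big(C_{k-1}-F(x_k)\big).$$
The last factor is at least $C_k-F(x_k)$ and at least $\rho_1\underline\alpha\|g_{k-1}\|^2$. Since $\|g_k\|=O(\|g_{k-1}\|)$, we obtain (7).

For (5), write $C_k=F(x_{j+1})$ with $k-\ell\le j<k$. By (9), $\rho_1\underline\alpha\|g_j\|^2\le C_{k-\ell}-C_k$. At most $\ell$ applications of (8) show that $\|g_k\|^2$ and $F(x_{j+1})-F(x_k)$ are $O(\|g_j\|^2)$. This proves (7). ∎

**Lemma 2** *The sum $\sum_k\|g_k\|^2$ is bounded by a constant with the same dependence as in Lemma 1. If $F$ is Morse, every run converges R-linearly to a critical point.*

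*Proof* Summing (7) gives the first assertion and shows that $C_k-F(x_k)\to0$. By (8), $\operatorname{dist}(x_k,x_{k+1})\to0$. A Morse function has finitely many critical points, so the run converges to one of them, say $p$.

Put $\Delta_k=C_k-F(p)\ge0$. Near $p$ we have $|F(x_k)-F(p)|=O(\|g_k\|^2)$. Hence (7) gives $\Delta_k=O(\Delta_{k-\ell}-\Delta_k)$, and $\Delta_k$ decays geometrically. Finally, $\operatorname{dist}(x_k,p)^2=O(\|g_k\|^2)=O(\Delta_{k-\ell})$. ∎

## 4 Generic convergence to local minimizers

**Assumption 1** Either $\sigma=0$, or $0<\sigma<1$ and the reference value is (5).

Fix a smooth Morse function $F_1$, a saddle $p$ of $F_1$, and $\varepsilon\in(0,1)$. Let $U$ be an open neighborhood of $p$ whose closure contains no other critical point of $F_1$. All costs used below lie within $C^2$-distance $2$ of $F_1$, so the constants of Lemma 1 are fixed. Put $f_*=F_1(p)$ and $\Delta_k=C_k-f_*$.

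Choose coordinates $x=(u,s)$ centered at $p$, with $u\in\mathbb R$, in which the metric at $p$ is the identity. We arrange that $\partial_u$ is an eigenvector of the Hessian of $F_1$ at $p$, with eigenvalue $-\gamma<0$. Let $B_r$ be the closed coordinate ball of radius $r$, and let $\nabla$ denote the coordinate gradient.

For $\alpha\in[\underline\alpha,\alpha_M]$ and small $x$ and $\nabla F(x)$, the point $x^+=R_x(-\alpha\nabla_{\mathcal M}F(x))$ satisfies

$$x^+=x-\alpha\nabla F(x)+O\big(|x|\,|\nabla F(x)|+|\nabla F(x)|^2\big).\tag{10}$$

We write $u^+$ for its first coordinate.

The first lemma makes the half-space $u>0$ repelling for all step sizes at once.

**Lemma 3** *There are $\varrho,c,A_1>0$ and a smooth function $F_0$ with the following properties. It equals $F_1$ outside $U$, it satisfies $\|F_0-F_1\|_\sigma<\varepsilon$ and $F_0(p)=f_*$, and $p$ is its only critical point in $\overline U$. Moreover $B_\varrho\subset U$, and for $x\in B_\varrho$ and $\alpha\in[\underline\alpha,\alpha_M]$ the cost $F_0$ satisfies*

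$$\|\nabla_{\mathcal M}F_0(x)\|\ge c|x|,\qquad 0\le u^+-(1+\alpha\gamma)u\le A_1|x|^2.\tag{11}$$

*Proof* Let $\chi_0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$F_0=F_1-Ku|x|^2\chi_0(|x|/\varrho).$$
This leaves the 2-jet at $p$ unchanged, and $\|F_0-F_1\|_\sigma=O(K\varrho^{1-\sigma})$. If $K\varrho\le1$, then (10) gives on $B_\varrho$
$$u^+=(1+\alpha\gamma)u+\alpha K(|x|^2+2u^2)+O(|x|^2),$$
with an implied constant independent of $K$. Choose $K$ so that $\underline\alpha K$ exceeds this constant, and then choose $\varrho$ small. ∎

We now define the second perturbation. It depends on constants $w,\kappa\in(0,1)$ and a large number $L_0$, which will be chosen in this order.

Put $I=\lceil4/\varepsilon\rceil$ and $L_i=3^iL_0$ for $0\le i<I$. For $L=L_i$, let $\mathcal H_L$ be the set of integer powers of $1+w$ in $[e^{-2L},e^{-L}]$. Then $|\mathcal H_L|\ge L/(2w)$. The *random scale* $h$ is obtained by choosing $i$ uniformly, and then choosing $h$ uniformly in $\mathcal H_{L_i}$.

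Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[1+w,\infty)$. Define

$$\varphi_h(x)=-\kappa h^{1+\sigma}(u+\tau_h)\,\chi(|x|/h),\qquad \tau_h=\theta h^{1+\sigma},\qquad \theta=\frac{\underline\alpha\kappa}{3+\alpha_M\gamma}.\tag{12}$$

By scaling, $\|\varphi_h\|_\sigma=O(\kappa)$ uniformly in $h$, with a constant depending on $w$. Given $w$, we take $\kappa$ so small that
$$\theta<1,\qquad \|\varphi_h\|_\sigma<\varepsilon,\qquad 2\kappa\max|\chi'|\le\gamma/4.$$

Put $\zeta=e^{-6L_{I-1}}$, so that $\zeta\le h^3$ for every scale. Call $F\in C^2(\mathcal M)$ *admissible* if $\|F-F_1\|_{C^2}\le1$ and
$$|F-F_0|+\|\nabla_{\mathcal M}F-\nabla_{\mathcal M}F_0\|\le\zeta\quad\text{on }U.$$

For large $L_0$, Lemma 3 shows that an admissible $F$ satisfies, on $B_\varrho$,

$$-O(\zeta)\le u^+-(1+\alpha\gamma)u\le A_1|x|^2+O(\zeta),\qquad \|\nabla_{\mathcal M}F(x)\|\ge \tfrac c2|x|\ \text{ if }|x|\ge\sqrt\zeta.\tag{13}$$

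In particular, the critical points of $F$ in $U$ lie in $B_{h/2}$, and those of $F+\varphi_h$ in $U$ lie in $B_{2h}$.

There is also a constant $\Lambda>1$ such that both $G=F$ and $G=F+\varphi_h$ satisfy, on $B_\varrho$,

$$|x^+|\le\Lambda\max\{|x|,h\},\qquad |G(x)-f_*|=O\big(\max\{|x|,h\}^2\big).\tag{14}$$

Put $n(h)=\lfloor\log(1/h)/(3\log\Lambda)\rfloor$. For a run of either cost, (14) implies

$$x_k\in B_h\quad\Longrightarrow\quad x_j\in B_{h^{2/3}}\ \text{ for }k\le j\le k+n(h).\tag{15}$$

For a run of $F$, let $T(r)$ be the first index $k$ with $x_k\in B_r$, and let $T(r)=\infty$ if there is none. The next lemma bounds the time that a run can spend near $p$ before reaching a given scale.

**Lemma 4** *There is $A_2\ge1$, independent of $w$, $\kappa$ and all sufficiently large $L_0$, with the following property. For every admissible $F$, every run and every $L=L_i$, at most $A_2L$ iterations $k<T(e^{-3L})$ have $x_k\in B_\varrho$ or produce a trial point in $B_{\varrho/2}$.*

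*Proof* Suppose that $x_k\notin B_\varrho$ produces a trial point in $B_{\varrho/2}$. Then $\|g_k\|$ is bounded below by (8). By Lemma 2, the number of such iterations is bounded.

Now let $k\ge\ell$ and $e^{-3L}<|x_k|\le\varrho$. Then $|\Delta_k|\le C_k-F(x_k)+O(|x_k|^2)$. By (7) and (13), there is a constant $c_3>0$ such that
$$\Delta_{k-\ell}-\Delta_k\ge c_3\big(|\Delta_k|+e^{-6L}\big).$$
The increasing function $\Psi(t)=\int_0^t(|r|+e^{-6L})^{-1}\,dr$ therefore satisfies
$$\Psi(\Delta_{k-\ell})-\Psi(\Delta_k)\ge\log(1+c_3).$$
The sequence $\{\Delta_k\}$ is nonincreasing and uniformly bounded, so the total variation of $\Psi(\Delta_k)$ is $O(L)$. Each increment is counted at most $\ell$ times. ∎

We set $w=\varepsilon/(8JA_2)$. Given a run of an admissible $F$, call a scale $h$ *bad* if at least one of the following holds:

1. The point $x_0$, or a trial point of an iteration $k<T(h)$, lies in the shell $h<|x|<(1+w)h$.
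2. $T(h)<\infty$ and $u_{T(h)}<-\tau_h$.

**Lemma 5** *If $L_0$ is large enough, then for every admissible $F$ and every run, the random scale is bad with probability at most $\varepsilon$.*

*Proof* The shells are disjoint. By Lemma 4, at most $1+JA_2L$ scales in $\mathcal H_L$ are of type 1. Their probability is at most $4JA_2w=\varepsilon/2$. It remains to bound the probability of type 2 by $\varepsilon/2$.

*Case $\sigma=0$.* Let $h\in\mathcal H_L$ be of type 2, and put $k=T(h)$. For $k\le j\le k+n(h)$, relations (13) and (15) give
$$u_{j+1}\le(1+\alpha_j\gamma)u_j+O(h^{4/3}).$$
Since $h^{1/3}\ll\theta$, induction yields $u_j<-\theta h$ for all these $j$.

Hence $T(\theta h)>T(h)+n(h)$. Since $\theta h\ge e^{-3L}$, these $n(h)+1$ indices are among those counted in Lemma 4. Their number is at least $L/(3\log\Lambda)$.

Two type 2 scales with $h'\le\theta h$ thus give disjoint sets of counted indices. A family of type 2 scales in $\mathcal H_L$ separated in this way has at most $3A_2\log\Lambda$ members. Selecting them greedily from the largest, we cover all type 2 scales in $\mathcal H_L$ by that many intervals $(\theta h,h]$. The number of scales in such an interval is bounded independently of $L$. The probability of type 2 therefore tends to zero as $L_0\to\infty$.

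*Case $\sigma>0$, with reference value (5).* Let $h$ be the largest scale of type 2, and put $k=T(h)$. Let $r=c_4\sqrt{\tau_h}$, where $A_1c_4^2=\underline\alpha\gamma/4$. Note that $r/h\to\infty$ as $L_0\to\infty$, because $\sigma<1$.

By (13), $u_j$ remains negative and $|u_j|$ grows geometrically as long as $x_j\in B_r$. So there is a first $j>k$ with $|x_j|>r$, and no iterate up to $x_j$ lies in $B_{\tau_h}$.

By (14), we have $|x_j|\le\Lambda r$, $j\ge k+2\ell$ and $\Delta_{k+\ell}\le O(h^2)$. Now (7) and (13) give
$$\Delta_j\le O(h^2)-\frac{c^2r^2}{4A}.$$
On $B_h$ we have $F\ge f_*-O(h^2)$, so the run never returns to $B_h$.

Consequently $T(\tau_h)=\infty$, and every type 2 scale lies in $(\tau_h,h]\subset[h^2,h]$. This interval meets at most two of the sets $\mathcal H_{L_i}$. Its probability is at most $2/I\le\varepsilon/2$. ∎

The next lemma describes the effect of $\varphi_h$.

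**Lemma 6** *Let $L_0$ be large and let $F$ be admissible. If a run of $F+\varphi_h$ has an iterate $x_k\in B_h$ with $u_k\ge-\tau_h$, then it does not converge to a point of $U$.*

*Proof* On $B_{2h}$, formula (10) for the cost $F+\varphi_h$ becomes
$$u^+=(1+\alpha\gamma)u-\alpha\,\partial_u\varphi_h+O(h^2).$$
On $B_h$ we have $-\partial_u\varphi_h=\kappa h^{1+\sigma}$. Since $h^2=o(\tau_h)$,
$$u_{k+1}\ge-(1+\alpha_M\gamma)\tau_h+\underline\alpha\kappa h^{1+\sigma}-O(h^2)=2\tau_h-O(h^2)\ge\tau_h.$$

Next, for $u\ge0$,
$$-\partial_u\varphi_h=\kappa h^{1+\sigma}\chi+\kappa h^\sigma(u+\tau_h)\frac{u}{|x|}\chi'\ge-\frac\gamma4u.$$
Here we used that $\chi'(|x|/h)\ne0$ forces $|x|\ge h$. Using this estimate on $B_{2h}$ and (13) outside $B_{2h}$, we obtain
$$x\in B_\varrho,\quad u\ge\tau_h\quad\Longrightarrow\quad u^+\ge(1+\underline\alpha\gamma/2)\,u.$$
The run therefore leaves $B_\varrho$, whatever steps it takes.

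We must still exclude a return, since the method is non-monotone. Put $n=n(h)$ and $q=A/(1+A)$. For $k+\ell\le i\le k+n$, relations (7), (14) and (15) imply
$$\Delta_i\le q\Delta_{i-\ell}+O(h^{4/3}).$$
Hence $\Delta_{k+n}\le o(1)$, where $o(1)$ tends to zero uniformly as $L_0\to\infty$.

Let $j>k$ be the first index with $|x_j|>\varrho/\Lambda$. By (14) and (15), $|x_j|\le\varrho$ and $j-\ell\ge k+n$. Applying (7) and (13) at $j$ gives
$$\Delta_j\le o(1)-\frac{c^2\varrho^2}{4A\Lambda^2}.$$
All later costs thus lie below $f_*$ by a fixed amount. On the other hand, a limit of the run in $U$ would be a critical point. It would lie in $B_{2h}$ and have cost $f_*+O(h^2)$, which is impossible. ∎

We fix $L_0$ large enough for the preceding lemmas. None of the choices made so far depends on the step rule or the seed.

**Proposition 1** *Let $F$ be admissible. For every step rule and every seed, the run of $F+\varphi_h$ converges to a point of $U$ with probability at most $\varepsilon$ over the random scale $h$.*

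*Proof* Consider the run of $F$ with the same rule and seed. By Lemma 5, it suffices to treat a scale $h$ that is not bad for this run.

If $x_0\in B_h$, then $u_0\ge-\tau_h$ and Lemma 6 applies. Otherwise $|x_0|\ge(1+w)h$.

Suppose that the two runs agree up to $x_k$, and that all iterates so far lie outside the open ball of radius $(1+w)h$. Their data in (6) and their reference values then agree, so they test the same sequence of trial points until one of them accepts. No such point lies in the shell. Three cases remain for a trial point $y$.

- If $y\notin B_h$, then $\varphi_h(y)=0$, and the two runs make the same decision.
- If $y\in B_h$ and $u(y)<-\tau_h$, then the run of $F$ rejects $y$, because $h$ is not of type 2. Since $\varphi_h(y)\ge0$, the perturbed run also rejects it.
- If $y\in B_h$ and $u(y)\ge-\tau_h$, then $\varphi_h(y)\le0$. If the perturbed run accepts $y$, Lemma 6 applies. If it rejects $y$, so does the run of $F$.

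By induction, either Lemma 6 applies, or the runs coincide forever and never enter $B_h$. In the second case they cannot converge to a point of $U$, because the critical points of $F$ in $U$ lie in $B_{h/2}$. ∎

We can now prove the main result.

**Theorem 1** *Let $\mathcal M$ be compact and let Assumption 1 hold. Fix the retraction, the parameters, a step rule (6), the map $\omega\mapsto x_0$ and the law of the seed. There is a residual set $\mathcal G\subset\mathcal C^\sigma$ such that, for every $F\in\mathcal G$, Algorithm 1 converges almost surely and R-linearly to a local minimizer of $F$ with positive definite Hessian.*

*Proof* Each Morse function has an open neighborhood $\mathcal V\subset\mathcal C^\sigma$ of Morse functions, together with finitely many open subsets of $\mathcal M$ with disjoint closures, that have the following property. Every $F\in\mathcal V$ has exactly one critical point in each of these sets, of constant index, and has no other critical point. By separability, countably many such neighborhoods cover the Morse functions.

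Fix $\mathcal V$, and let $U$ be one of the sets that contains a saddle. For $F\in\mathcal V$, let $P(F)$ be the probability that the run converges to a point of $U$. The iterates are jointly Borel in $(F,\omega)$, so $P$ is Borel. We claim that $\{P>\varepsilon_0\}$ is meager for every $\varepsilon_0>0$.

Otherwise, this set is residual in a nonempty open set $\mathcal U\subset\mathcal V$. Choose a smooth $F_1\in\mathcal U$. Choose $\varepsilon\le\min\{\varepsilon_0,1/3\}$ so that the ball of radius $3\varepsilon$ around $F_1$ lies in $\mathcal U$, and carry out the construction above.

A sufficiently small open ball $\mathcal W$ around $F_0$ consists of admissible functions and satisfies $\mathcal W+\varphi_h\subset\mathcal U$ for every scale $h$. Translations are homeomorphisms, and there are finitely many scales. Hence the functions $F\in\mathcal W$ with
$$P(F+\varphi_h)>\varepsilon_0\quad\text{for all }h$$
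form a residual subset of $\mathcal W$. In particular, such an $F$ exists.

However, integrating Proposition 1 over the seed gives $\mathbb E_hP(F+\varphi_h)\le\varepsilon\le\varepsilon_0$. This contradiction proves the claim.

Now remove from the Morse functions the sets $\{P>1/j\}$, for all $j\ge1$ and all the countably many pairs $(\mathcal V,U)$. The remaining set $\mathcal G$ is residual. For $F\in\mathcal G$, convergence to a saddle has probability zero, and Lemma 2 completes the proof. ∎

*Remark 2* Taking $x_0$ uniformly distributed gives convergence to a local minimizer from almost every starting point. The law need not have a density, so a deterministic starting point is also allowed. Countably many rules, parameter choices and laws can share one residual set.

**Corollary 1** *Let Assumption 1 hold, let $F_1$ be a smooth Morse function, and let $\varepsilon>0$. There is a random smooth function $\widetilde F$, taking finitely many values, with the following properties. It satisfies $\|\widetilde F-F_1\|_\sigma<\varepsilon$ and equals $F_1$ outside a prescribed neighborhood of the saddles. For every step rule and every fixed seed, the run of $\widetilde F$ converges to a local minimizer of $F_1$ with probability at least $1-\varepsilon$.*

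*Proof* Choose small disjoint neighborhoods $U$ of the saddles. Perform the construction in each of them, with independent random scales and a tolerance $\varepsilon'$. Let $\widetilde F$ be the sum of $F_1$ and all the perturbations. For small $\varepsilon'$, this function is Morse and within distance $\varepsilon$ of $F_1$.

Fix one neighborhood $U$ and condition on the scales used in the others. The function $\widetilde F-\varphi_h$ is then admissible for $U$. By Proposition 1, the run converges to a point of $U$ with probability at most $\varepsilon'$. A union bound and Lemma 2 finish the proof. ∎

## 5 Limits of the result

All examples are on the flat torus $\mathbb R^2/(10\mathbb Z)^2$, with coordinates $(s,u)$ and $R_x(v)=x+v$. We assume $\rho_1+\rho_2<1/2$. Functions specified on part of the torus are extended to smooth Morse functions.

### 5.1 Exceptional costs exist

We adapt the example in [11, Remark 6]. Let $F=(s^2-u^2)/2$ near the origin, and let $F=|x|^2/2$ for $1\le|x|\le2$. Assume $[1/4,1]\subset[\alpha_m,\alpha_M]$.

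Start in the annulus $3/2<|x_0|<2$ with trial step $1/4$. This step is accepted, and $1<|x_1|<2$. Both Barzilai–Borwein formulas then return the step $1$, which is also accepted. Hence $x_2$ is the saddle. So Theorem 1 does not hold for every Morse function, even with Barzilai–Borwein steps.

### 5.2 The theorem fails in the $C^3$ topology

For the max-type and Armijo tests, the following result shows that the range of regularity in Theorem 1 is optimal.

**Proposition 2** *Let $\alpha_m<1/2<\alpha_M$. There are a step rule and a nonempty open subset of $C^3$ such that, for each cost in this subset, Algorithm 1 converges to a saddle from a nonempty open set of starting points. This holds for both (4) and (5).*

*Proof* Let $F_1=(s^2-u^2)/2+us^2$ near the origin. For $s>0$, put $y=u/s^2$. Let $g,g^+$ be the gradients before and after a step $\alpha$ close to $1/2$. For $|y|\le1$, direct substitution gives, as $s\to0$,

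$$\frac{s^+}{s}=1-\alpha+o(1),\qquad y^+=Y(\alpha,y)+o(1),\qquad \frac{\det(g,g^+)}{\|g\|^3}=\alpha^2-2\alpha y+o(1),\tag{16}$$

where
$$Y(\alpha,y)=\frac{(1+\alpha)y-\alpha}{(1-\alpha)^2}.$$

At $(\alpha,y)=(1/2,2/5)$ we have $Y=2/5$, $\partial_\alpha Y=-4/5$ and $\partial_yY=6$. Hence there is a smooth function $a$, defined near $2/5$, with $a(2/5)=1/2$ and $Y(a(y),y)=2/5$.

Define the rule by $\bar\alpha_0=1/2$ and
$$\hat y_k=Y\left(\alpha_{k-1},\ \frac{\alpha_{k-1}^2-\det(g_{k-1},g_k)/\|g_{k-1}\|^3}{2\alpha_{k-1}}\right),\qquad \bar\alpha_k=a(\hat y_k).$$
Use $\bar\alpha_k=1/2$ if this expression is undefined or lies outside $[\alpha_m,\alpha_M]$.

Let $\|F-F_1\|_{C^3}\le\xi$. Center the coordinates at the perturbed saddle and rotate them to its principal axes. For $|y|\le1$,
$$\partial_sF=(1+O(\xi))s+O(s^2),\qquad \partial_uF=-u+s^2+(O(\xi)+o(1))s^2.$$
So (16) holds with errors of size $e=O(\xi)+o(1)$. Steps near $1/2$ pass (3) even when $C_k=F(x_k)$.

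Fix a small $\tau>0$. Take $\xi$ and $s_0>0$ so small that $e\ll\tau$, and let $|y_0-2/5|<\tau/10$. Then $|y_1-2/5|<\tau$. Inductively, (16) gives $\hat y_k=y_k+O(e)$, and hence $y_{k+1}=2/5+O(e)$. Thus $y_k$ stays bounded while $s_k\to0$ geometrically. ∎

### 5.3 The direction assumptions are not sufficient

The conjugate descent method of [13], with $\mu_k=1$ and the identity as vector transport, uses

$$z_0=-g_0,\qquad z_k=-g_k-\frac{\langle g_k,z_{k-1}\rangle}{\|z_{k-1}\|^2}\,z_{k-1}.\tag{17}$$

These directions satisfy (2), by [13, Lemma 4]. The acceptance test is
$$F(x_k+\alpha z_k)\le C_k+\rho_1\alpha\langle g_k,z_k\rangle-\rho_2\alpha^2\|z_k\|^2.$$

**Proposition 3** *Use (4) with $\eta=0.85$, and let $[1/4,11]\subset[\alpha_m,\alpha_M]$. There are a fixed sequence of trial steps, periodic after its first term, and a nonempty open subset of $C^2$ with the following property. For each cost in this subset, method (17) converges to a saddle from a nonempty open set of starting points.*

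*Proof* Consider first $F=(s^2-\gamma u^2)/2$ near the origin, and suppose that every trial step is accepted. Put $y_k=u_k/s_k$, and let $\psi_k$ be the ratio of the $u$- and $s$-components of $z_k$.

For $k\ge1$, the pair $(y_{k+1},\psi_k)$ and the ratio $s_{k+1}/s_k$ are smooth functions of $(y_k,\psi_{k-1})$ near $(0,0)$. At $(0,0)$ the ratio equals $r=1-2\alpha_k$. The linearized recursion is
$$\psi_k=\frac{\psi_{k-1}-\gamma y_k}{2},\qquad y_{k+1}=\frac{y_k-(1-r)\psi_k}{r}.$$
Its matrix is
$$N(r)=\frac1r\begin{pmatrix}1+\gamma(1-r)/2&-(1-r)/2\\-\gamma r/2&r/2\end{pmatrix},\qquad \det N(r)=\frac1{2r}.$$

Choose the trial steps for $k\ge1$ so that $r$ cycles through $-20,-20,1/800$. The product of these ratios is $1/2$. The matrix $N(1/800)N(-20)^2$ has determinant $1/4$. Its trace is $17/8$ for $\gamma=0$ and is less than $-5$ for $\gamma=1/10$.

Fix $\gamma\in(0,1/10)$ at which the trace vanishes. The eigenvalues are then $\pm i/2$. So the three-step map sends some small ellipse $E$ around $(0,0)$ into its interior, and we may take $E$ so small that $s^2$ is multiplied by less than $0.3$ in each period.

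Both properties persist for $C^2$-close costs, in coordinates centered at the new saddle, provided that $|s|$ is small. Indeed, the gradient divided by $s$ changes by a uniformly small amount.

Take $\bar\alpha_0=1-r_0$, with $r_0>0$ small. Then take $|y_0|$, $|s_0|\neq0$ and the perturbation of the cost small enough. The first step is accepted, $(y_1,\psi_0)\in E$, and
$$s_k^2=O\big(r_0^2\,0.3^{k/3}s_0^2\big),\qquad k\ge1.$$

It remains to check that the later steps are accepted. Let $f_*$ be the cost at the saddle. All iterates have small $|y_k|$, so $F(x_k)\ge f_*$. By (4),
$$C_k-f_*\ge\frac{\eta^k}{Q_k}\big(F(x_0)-f_*\big)\ge(1-\eta)\eta^k\big(F(x_0)-f_*\big).$$
The test holds whenever $C_k-f_*$ exceeds a fixed multiple of $s_k^2$. Since $\eta^3>0.3$, this is true for all $k\ge1$ when $r_0$ is small. ∎

## 6 Concluding remarks

On a compact manifold, the gradient method with Zhang–Hager, max-type or Armijo backtracking converges almost surely to a local minimizer of a generic $C^2$ cost, for each step rule of the form (6). This includes safeguarded Barzilai–Borwein steps and requires no change to the line search. The direction assumptions (2), which suffice for stationarity, do not suffice for this stronger conclusion.

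Two questions are not settled here. We do not know whether the Zhang–Hager case of Theorem 1 extends to $0<\sigma<1$. We also do not know whether particular rules, such as a constant or a Barzilai–Borwein trial step, avoid saddles for generic $C^\infty$ costs. By Proposition 2, a proof would have to use properties of the rule beyond (3) and (6).
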